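# Interval mixing inequalities and density estimation at every point for typical chaotic logistic maps

Claude

*Autonomous unpublished manuscript*

**Résumé**

L'auteur étudie les applications logistiques qui possèdent une densité invariante. La condition de Collet-Eckmann équivaut, à une période près, à une inégalité de mélange exponentiel valable pour tout intervalle et proportionnelle à la mesure de l'intervalle doublé. Pour presque tout paramètre sans cycle attractif, le doublement est superflu. Le long d'une trajectoire stationnaire, l'estimateur de Parzen-Rosenblatt à noyau rectangulaire a alors la variance asymptotique et les lois limites du cas i.i.d. en tout point non périodique du support, avec une correction explicite aux points périodiques. Un contre-exemple montre que la condition de Collet-Eckmann ne suffit pas pour cette conclusion.

**Abstract**

The author studies logistic maps that have an invariant density. Up to a period, the Collet-Eckmann condition is shown to be equivalent to an exponential mixing inequality that holds for every interval and is proportional to the measure of the doubled interval. For almost every parameter without an attracting cycle, the doubling can be removed. Along a stationary trajectory, the Parzen-Rosenblatt estimator with rectangular kernel then has the asymptotic variance and the limit laws of the i.i.d. case at every non-periodic point of the support, with an explicit correction at periodic points. A counterexample shows that the Collet-Eckmann condition is not sufficient for this conclusion.

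MOTS-CLÉS : Estimation de densité, Famille logistique, Condition de Collet-Eckmann, Inégalités de mélange, Loi de Poisson.

KEYWORDS : Density estimation, Logistic family, Collet-Eckmann condition, Mixing inequalities, Poisson law.

## 1 Introduction

Let $T$ be a map of an interval that preserves a probability measure $\mu$ with density $f$. If $X_0$ has law $\mu$, the states $X_t=T^tX_0$ form a stationary process. One estimates $f(x)$ by counting the visits of this process to a small window around $x$. Each observation determines all the later ones, and the basic question is how much accuracy is lost in comparison with an independent sample.

After the work of Bosq [3], Lardjane [17] showed that only a constant factor is lost for maps conjugate to $x\mapsto rx \bmod 1$. His tool is the inequality

$$|\mu(B\cap T^{-k}B)-\mu(B)^2|\le C\,\mu(B)\,\rho^k,\qquad \rho<1, \tag{1.1}$$

valid for all intervals $B$. He stresses that the factor $\mu(B)$, which the usual mixing bounds lack, is what density estimation requires. His main example is the logistic map $4x(1-x)$. It is conjugate to the tent map, to which his argument also applies.

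The other chaotic maps of the logistic family are much harder. They form a set of parameters of positive measure [14], but their densities have an inverse square root singularity at each point of the forward orbit of the critical value, and this orbit is typically infinite. Sharp variance asymptotics for the kernel estimator are known for uniformly expanding maps (Prieur [22]). The bounds that cover maps with a critical point [6, 13, 19] lose logarithms or powers of the bandwidth, or require regularity of $f$.

The same difficulty arises in the study of rare visits. Under decay of correlations against $L^1$, which is known for uniformly expanding maps, limit laws are available at every point, with a dichotomy between periodic and non-periodic points [2]. For maps with a critical point, they are known at almost every point [5, 7], and at critical or periodic points under further assumptions [11, 12]. Demers and Todd [9] treat all points for a class of unimodal maps with finite critical orbit. Only countably many logistic maps have a finite critical orbit.

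In this paper, we determine how far (1.1) extends in the logistic family. The following statements are understood up to the period of $\mu$.

- Among logistic maps with an invariant density, (1.1) with $\mu(2B)$ on the right-hand side holds if and only if the Collet-Eckmann condition holds (theorem 3.1). Here $2B$ is the doubled interval.
- Inequality (1.1) itself holds under an explicit strengthening of that condition (theorem 3.2). Almost every parameter without an attracting cycle satisfies it (theorem 4.1).
- For these parameters, the variance of the estimator with rectangular kernel is comparable to the i.i.d. variance, uniformly over all points, sample sizes and small bandwidths. Its exact asymptotics and its Gaussian and Poisson limit laws are obtained at every point of the support (theorems 5.1 and 5.2).
- The Collet-Eckmann condition alone does not give this. There is a map with non-recurrent critical point for which (1.1) fails, and for which both the i.i.d. order of the variance and the Poisson law fail at a non-periodic point (theorem 4.2 and corollary 5.1).

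The inequalities rest on two facts. A small interval that comes back to meet itself has been stretched exponentially. Moreover, a bound of Nowicki and van Strien [21] on $\mu$ has a version that is valid at every scale.

## 2 Preliminary results

We write the logistic family in the affinely equivalent form

$$T(x)=T_a(x)=a-x^2,\qquad 0<a\le 2 .$$

The points with bounded orbit form an interval $[-\beta,\beta]$ with $1<\beta\le2$, on which $|T'|\le4$. Lebesgue measure is denoted by $|\cdot|$. If $B$ is an interval, $KB$ is the concentric interval of length $K|B|$. The letter $C$ denotes positive constants, which may depend on $a$ and on exponents fixed beforehand. Set

$$c_n=T^n(0),\qquad D_n=|(T^{n-1})'(c_1)| .$$

We consider two conditions, each required for some $\gamma>0$:

$$D_n\ge C^{-1}e^{\gamma n}\quad\text{for all } n\ge1, \tag{CE}$$

$$|c_n-c_m|\,D_n\ge C^{-1}e^{\gamma n}\quad\text{for all } n>m\ge0. \tag{CE*}$$

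The first is the *Collet-Eckmann condition*. Since $D_{n+1}=2|c_n|D_n$, it is the case $m=0$ of the second. We shall use the following known results.

**(P1)** Suppose that all periodic orbits are repelling. Then there is no subinterval of $[-\beta,\beta]$ on which all iterates are monotone. Derivatives grow at a uniform exponential rate along orbit segments that avoid a given neighbourhood of $0$ (Guckenheimer, Mañé; see [8]).

**(P2)** Suppose that $T$ has an absolutely continuous invariant probability measure $\mu$. Then $\mu$ is unique and all periodic orbits are repelling. The support of $\mu$ consists of $q\ge1$ compact intervals with disjoint interiors, which we call *bands*. They are permuted cyclically, $T^q$ is topologically exact on each, and their endpoints belong to the critical orbit. One band contains $0$ in its interior. The density $f$ is bounded below by a positive constant on the support [8, 10, 15].

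**(P3)** Under (CE), $\mu$ exists and, by [21],

$$\mu(E)\le C|E|^{1/2}\quad\text{for every Borel set }E. \tag{2.1}$$

Moreover, let $I$ be a band and $\nu=q\,\mu|_I$. For $k\in q\mathbb N$, the covariance of $\phi$ and $\chi\circ T^k$ under $\nu$ is at most $C\|\phi\|_{\rm Lip}\|\chi\|_\infty$ times an exponentially decreasing function of $k$ (see [16], and [4, 24, 27] for this form).

**(P4)** If the Lyapunov exponents of the periodic orbits are bounded below by a positive constant, then (CE) holds [20].

A point common to two bands is fixed by $T^q$. Hence the bands are disjoint when the critical orbit is infinite, and in particular under (CE\*). For an interval $B$ inside a band, $\mu(B\cap T^{-k}B)=0$ unless $q$ divides $k$. For $k\in q\mathbb N$ we set

$$\Gamma_k(B)=\mu(B\cap T^{-k}B)-q\,\mu(B)^2 .$$

Assume (CE) for the rest of this section. By (2.1), replacing a jump by a linear ramp of width $w$ costs $Cw^{1/2}$ in $L^1(\nu)$. Thus, after decreasing $\gamma$, (P3) gives

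$$|\mathrm{Cov}_\nu(\phi,\chi\circ T^k)|\le CMe^{-\gamma k},\qquad |\Gamma_k(B)|\le Ce^{-\gamma k}\qquad(k\in q\mathbb N), \tag{2.2}$$

whenever $|\phi|,|\chi|\le2$ and $\phi$ is a step function with at most $M\ge1$ jumps. If $J$ is an interval inside a band, we also have

$$|T^kJ|\ge C^{-1}|T^iJ|^2\quad(0\le i\le k), \tag{2.3}$$

$$|J|\le Ce^{-\gamma k}\quad\text{if } k\in q\mathbb N\text{ and }\nu(T^kJ)\le 1/2 . \tag{2.4}$$

The first follows from $\mu(T^iJ)\le\mu(T^kJ)$, (P2) and (2.1). The second follows from $\nu(J)=\nu(J\cap T^{-k}T^kJ)\le\nu(J)/2+Ce^{-\gamma k}$.

We now decompose $\mu$ near a compact interval $B$. The idea of pulling an interval back until it meets the critical point is classical [21], and the resulting terms correspond to the spikes of Ruelle [25].

Let $K\ge2$ and let $U$ be the interior of $KB$. Let $\mathcal V_n$ be the family of open intervals that $T^n$ maps diffeomorphically onto $U$. These intervals are pairwise disjoint. For $V\in\mathcal V_n$, let $\psi_V:U\to V$ be the inverse map. We call $j\ge1$ a *fold* of $U$ if some $V\in\mathcal V_{j-1}$ contains $c_1=a$. In that case $c_j\in U$, and we set

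$$\psi_j=\psi_V,\qquad U_j=\{y\in U:\psi_j(y)\le a\},\qquad Q_j=T^{-1}V,\qquad \mu_j(E)=\mu(\psi_jE).$$

The measure $\mu_j$ is carried by $U_j$, which is the part of $U$ on one side of $c_j$. The interval $Q_j$ is symmetric about $0$, and $|\psi_jU_j|=|Q_j|^2/4$. When $U\subset[-4,4]$, we have $Q_j\subset[-4,4]$, so (P2) gives

$$\mu_j(U)=\mu(Q_j)\ge C^{-1}|Q_j|. \tag{2.5}$$

**Lemma 2.1** *On $U$ we have $\mu=\mu_0+\sum_j\mu_j$, where the sum is over the folds and $\mu_0$ is a nonnegative measure. Let $\kappa=(K+1)^2/(K-1)^2$. For every Borel set $E\subset B$ and every fold $j$,*

$$\kappa^{-1}\frac{|E|}{|B|}\,\mu_0(B)\le\mu_0(E)\le\kappa\,\frac{|E|}{|B|}\,\mu_0(B), \tag{2.6}$$

$$\sup_B|\psi_j'|\le16\inf_U|\psi_j'|,\qquad \mu_j(E)\le C\Big(\frac{|E\cap U_j|}{D_j}\Big)^{1/2}. \tag{2.7}$$

**Proof.** Set $m_n(E)=\sum_{V\in\mathcal V_n}\mu(\psi_VE)$, so that $m_0=\mu|_U$. An element of $\mathcal V_{n-1}$ to the left of $a$ has two preimages in $\mathcal V_n$, and all elements of $\mathcal V_n$ arise in this way. An element to the right of $a$ has measure zero. By invariance, $m_{n-1}-m_n$ equals $\mu_n$ if $n$ is a fold and vanishes otherwise. This gives the decomposition, with $\mu_0=\lim m_n$.

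The iterates of $T$ have negative Schwarzian derivative, so $|\psi_V'|^{-1/2}$ is positive and concave on $U$. Consequently,

$$\sup_B|\psi_V'|\le\kappa\inf_B|\psi_V'|,\qquad \sup_B|\psi_V'|\le16\inf_U|\psi_V'| .$$

Since $|\psi_j'(c_j)|=1/D_j$, (2.7) follows from (2.1).

By (P1) and compactness, the maximal length of the elements of $\mathcal V_n$ tends to $0$. Replacing $f$ by its mean on each of them therefore produces a vanishing $L^1$ error, and

$$\mu_0(E)=\lim_n\sum_{V\in\mathcal V_n}\frac{\mu(V)}{|V|}\int_E|\psi_V'| .$$

This proves (2.6). ■

The first consequence is a scale-invariant form of (2.1).

**Corollary 2.1** *For every compact interval $B\subset[-2,2]$ and every Borel set $E\subset B$,*

$$\mu(E)\le C\,(|E|/|B|)^{1/2}\,\mu(2B).$$

**Proof.** Take $K=2$. The term $\mu_0$ is controlled by (2.6). If $U_j$ misses $B$, then $\mu_j(E)=0$. Otherwise $|U_j|\ge|B|/2$, and (2.7) gives

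$$|\psi_jE|\le32\,\frac{|E|}{|B|}\,|\psi_jU_j|=8\,\frac{|E|}{|B|}\,|Q_j|^2 .$$

By (2.1) and (2.5), $\mu_j(E)\le C(|E|/|B|)^{1/2}\mu_j(U)$. It remains to sum over $j$. ■

We also need a lower bound for the first singularity near $B$.

**Lemma 2.2** *Let $|B|$ be small enough and $K=2$. Let $j\ge1$ be the least index such that $c_j$ is interior to $4B$, and suppose that $c_j\in U$. Then $j$ is a fold of $U$, and $A=B\cap U_j$ satisfies $(|A|/D_j)^{1/2}\le C\mu(B)$.*

**Proof.** Pull the interior of $4B$ back along $c_j,c_{j-1},\dots,c_1$. If the interval obtained around some $c_i$ with $i\ge2$ contained $a$, then $c_{j-i+1}$ would be interior to $4B$. This contradicts minimality, so $j$ is a fold of the interior of $4B$. The distortion bound above then gives $1/9\le D_j|\psi_j'|\le9$ on $2B$.

If $A$ is not empty, it equals $B$ or has $c_j$ as an endpoint. In both cases it lies within $3|A|/2$ of $c_j$. Hence $\psi_jA$ has length at least $|A|/(9D_j)$ and lies in $[a-14|A|/D_j,\,a]$. Its preimage under $T$ has Lebesgue measure at least $C^{-1}(|A|/D_j)^{1/2}$. For small $|B|$, this preimage lies in the band containing $0$. We conclude by (P2) and $\mu(B)\ge\mu_j(A)=\mu(T^{-1}\psi_jA)$. ■

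## 3 Mixing inequalities

All intervals in this section are compact and have positive length. We first show that on exponentially small intervals, the iterates of $T$ behave like polynomials of bounded degree.

**Lemma 3.1** *Assume (CE). For every $\delta>0$ there are $d,C_1\ge1$ with the following properties. Let $k\ge1$, $0\le m\le k$, and let $J\subset[-\beta,\beta]$ be an interval.*

*(i) If $|T^iJ|\le e^{-\delta k}$ for $0\le i<m$, then for every Borel set $E\subset J$,*

$$\Big(\frac{|E|}{|J|}\Big)^d\le C_1\frac{|T^mE|}{|T^mJ|},\qquad \sup_J|(T^m)'|\le C_1\frac{|T^mJ|}{|J|}.$$

*(ii) Let $J'$ be an interval with $J\subset J'\subset[-\beta,\beta]$ and $|J'|\le L|J|$. If $C_1L^d|T^iJ|\le e^{-\delta k}$ for $0\le i\le m$, then $|T^iJ'|\le C_1L^d|T^iJ|$ for $0\le i\le m$.*

**Proof.** Consider first a single step, on an arbitrary interval $J$. Let $b=\sup_J|x|$. We have $b|J|/2\le|TJ|\le2b|J|$ and $|TE|\ge\int_E|x|\,dx$. This integral is at least $|E|^2/4$, and it is at least $b|E|/2$ if $b>2|J|$. Hence

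$$(|E|/|J|)^2\le16\,|TE|/|TJ|,\qquad \sup_J|T'|\le4\,|TJ|/|J| . \tag{3.1}$$

Now set $\eta=e^{-\delta k/2}$, and call $i<m$ *deep* if $\mathrm{dist}(T^iJ,0)\le\eta$. At any other step, $|T'|$ varies on $T^iJ$ by a factor of at most $1+\eta$. Moreover $(1+\eta)^k\le C$. By (3.1), assertion (i) follows once the number of deep steps is bounded.

We may assume that $k$ is large. Two deep steps at distance $s$ provide a point $x$ with $|x|,|T^sx|\le2\eta$. On $[-4\eta,4\eta]$ we have $|(T^s)'|\le2\eta\,4^s$. If this were at most $1/3$, then $T^s$ would contract that interval into itself, and $T$ would have an attracting cycle. Thus $s\ge k/C$, and there are boundedly many deep steps.

Assertion (ii) follows by induction on $i$, applying (i) to the interval $J'$ and its subset $J$. ■

Given $\delta$ and $k$, we say that an interval $A$ *escapes* if $|T^iA|>e^{-\delta k}$ for some $0\le i\le k$.

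**Lemma 3.2** *Assume (CE) and let $0<\delta\le\gamma/4$. There is $\epsilon>0$ such that the following holds for all large $k\in q\mathbb N$. If an interval $B$ inside a band does not escape and $T^kB\cap B\ne\emptyset$, then $|T^kB|\ge e^{\epsilon k}|B|$.*

**Proof.** Let $d$ be given by lemma 3.1 for $\delta/2$. Set $\epsilon=\delta/(4d)$ and $H=e^{\epsilon k}$, and suppose that $|T^kB|<H|B|$. Enlarge $B$ continuously inside its band, and stop at the first interval $J$ for which one of the following holds:

(a) $\max_{0\le i\le k}|T^iJ|=e^{-\delta k}$;

(b) $\mathrm{dist}(T^iJ,0)\le k\,|T^iJ|$ for some $0\le i<k$.

If $J\ne B$, then $|(T^k)'|$ varies on $J$ by a factor of at most $(1+1/k)^k<3$. So in all cases $J$ does not escape and $|T^kJ|\le3H|J|$.

In case (a), (2.3) gives $|T^kJ|\ge C^{-1}e^{-2\delta k}$, while (2.4) gives $|J|\le Ce^{-\gamma k}$. This is impossible for large $k$, because $2\delta+\epsilon<\gamma$.

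In case (b), we transport the return of $J$ to the critical point. The set $J'=J\cup T^kJ$ is an interval of length at most $4H|J|$. By lemma 3.1(ii),

$$|T^mJ'|\le CH^d|T^mJ|\qquad(0\le m\le k).$$

In particular, $|T^mJ|\le CH^de^{-\delta k}$ for all $m\le2k$. Set $V=T^iJ$. Then $V\cup T^kV=T^iJ'$ is an interval of length at most $CH^d|V|$.

Let $V'$ be the convex hull of $V\cup\{0\}$, so that $|V'|\le(k+1)|V|$. A second application of lemma 3.1(ii) gives

$$|T^mV'|\le Ck^d|T^mV|\le e^{-\delta k/2}\qquad(0\le m\le k).$$

It follows that $T^kV'$ lies within $C(kH)^d|V'|$ of $0$. Hence $|T^{k+1}V'|\le C(kH)^{2d}|V'|^2$. On the other hand, $TV'$ contains $c_1$ and has length at least $|V'|^2/4$. Lemma 3.1(i), applied to $TV'$, yields

$$D_{k+1}=|(T^k)'(c_1)|\le C(kH)^{2d}=Ck^{2d}e^{\delta k/2}.$$

This contradicts (CE) for large $k$. ■

**Corollary 3.1** *Assume (CE), let $\delta=\gamma/4$, and let $d$ be given by lemma 3.1 for $\delta$. Let $k\in q\mathbb N$ be large, and let $B$ be an interval inside a band with $\mu(B)\le e^{-2\delta k}$. For every interval $A\subset B$,*

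$$\Big(\frac{|A\cap T^{-k}B|}{|A|}\Big)^d\le
\begin{cases}Ce^{-\delta k}&\text{if $A$ escapes,}\\ C\,|B|/|T^kA|&\text{otherwise.}\end{cases} \tag{3.2}$$

*Moreover, for some $\epsilon'>0$ independent of $B$ and $k$,*

$$|B\cap T^{-k}B|\le Ce^{-\epsilon'k}|B| . \tag{3.3}$$

**Proof.** Set $E=A\cap T^{-k}B$. If $A$ escapes, let $m$ be the first time at which $|T^mA|>e^{-\delta k}$. The set $T^mE$ lies in the support and in $T^{-(k-m)}B$, so $|T^mE|\le C\mu(B)\le Ce^{-2\delta k}$. Lemma 3.1(i) gives the first bound. If $A$ does not escape, we apply that lemma with $m=k$. Finally, (3.3) follows from (3.2) with $A=B$ and from lemma 3.2. ■

We can now characterize the Collet-Eckmann condition.

**Theorem 3.1** *Let $T_a$ have an absolutely continuous invariant probability measure $\mu$. Then (CE) holds if and only if there are $C>0$ and $\rho\in\,]0,1[$ such that, for every interval $B$ inside a band and every $k\in q\mathbb N$,*

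$$|\mu(B\cap T^{-k}B)-q\,\mu(B)^2|\le C\,\mu(2B)\,\rho^k . \tag{3.4}$$

**Proof.** Assume (CE) and take $\delta=\gamma/4$. Since $|\Gamma_k(B)|\le(1+q)\mu(B)$, we may assume that $k$ is large. If $\mu(B)>e^{-2\delta k}$, then (2.2) gives $|\Gamma_k(B)|\le Ce^{-\gamma k/2}\mu(B)$. Otherwise $\mu(B)^2\le e^{-2\delta k}\mu(B)$, and (3.3) together with corollary 2.1 gives

$$\mu(B\cap T^{-k}B)\le Ce^{-\epsilon'k/2}\mu(2B).$$

Conversely, assume (3.4), with constant $C_0$. Let $p$ be a periodic point interior to a band. Let $k\in q\mathbb N$ be a positive multiple of its period, and set $\Lambda=|(T^k)'(p)|$ and $g(r)=\mu([p-r,p+r])$. For all small $r$, (3.4) implies

$$g\big(r/(2\Lambda)\big)\le2C_0\rho^k\,g(2r).$$

Iterating this inequality and using $g(r)\ge r/C$, we obtain $1/(4\Lambda)\le2C_0\rho^k$. Letting $k\to\infty$ shows that the Lyapunov exponent of $p$ is at least $\log(1/\rho)$.

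Finitely many periodic orbits meet the endpoints of the bands, and they are repelling. Periodic orbits outside the support avoid a fixed neighbourhood of $0$, so (P1) applies to them. Hence (P4) gives (CE). ■

To replace $\mu(2B)$ by $\mu(B)$, we must deal with intervals whose mass is concentrated near an endpoint.

**Theorem 3.2** *Under (CE\*), there are $C>0$ and $\rho\in\,]0,1[$ such that, for every interval $B$ inside a band and every $k\in q\mathbb N$,*

$$|\mu(B\cap T^{-k}B)-q\,\mu(B)^2|\le C\,\mu(B)\,\rho^k . \tag{3.5}$$

**Proof.** As before, take $\delta=\gamma/4$, and assume that $k$ is large and $\mu(B)\le e^{-2\delta k}$. In particular $|B|\le C\mu(B)$ is small. Set $E=B\cap T^{-k}B$ and apply lemma 2.1 with $K=2$. By (2.6) and (3.3), $\mu_0(E)/\mu(B)$ is exponentially small.

If there are folds, let $j\ge1$ be the least index such that $c_j$ is interior to $4B$. For every fold $s>j$, (CE\*) gives $4|B|D_s\ge C^{-1}e^{\gamma s}$. By (2.7),

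$$\sum_{s>j}\mu_s(E)\le C(|E|\,|B|)^{1/2}\sum_se^{-\gamma s/2}\le C\Big(\frac{|E|}{|B|}\Big)^{1/2}\mu(B),$$

and (3.3) applies again.

It remains to bound $\mu_j(E)$ when $c_j\in U$. Set $A=B\cap U_j$. We may assume that $|E\cap A|>0$. By (2.7) and lemma 2.2,

$$\mu_j(E)\le C\Big(\frac{|E\cap A|}{D_j}\Big)^{1/2}\le C\Big(\frac{|E\cap A|}{|A|}\Big)^{1/2}\mu(B).$$

Corollary 3.1 settles the cases where $A=B$, where $A$ escapes, and where $|T^kA|\ge e^{\delta k}|B|$.

In the remaining case, $c_j\in A$, and $T^kA$ is an interval of length less than $e^{\delta k}|B|$ that meets $B$. Therefore $|c_{j+k}-c_j|\le2e^{\delta k}|B|$. Lemma 3.1(i) gives $D_{j+k}/D_j\le Ce^{\delta k}|B|/|A|$. Using (CE\*) once more,

$$\frac{|A|}{D_j}\le\frac{Ce^{\delta k}|B|}{D_{j+k}}\le\frac{Ce^{2\delta k}|B|^2}{|c_{j+k}-c_j|\,D_{j+k}}\le Ce^{-\gamma k/2}|B|^2 .$$

Hence $\mu_j(E)\le Ce^{-\gamma k/4}\mu(B)$. ■

Condition (CE\*) is not necessary for (3.5). It fails at $a=2$, where the conjugacy with the tent map gives (3.5). The next section shows that it is typical, and that it cannot be weakened to (CE).

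## 4 Typical and exceptional parameters

We need two further results. Avila and Moreira [1] proved that almost every $T_a$ without an attracting cycle satisfies (CE) and $|c_n|\ge C^{-1}n^{-2}$ for $n\ge1$. Levin [18] proved that the sum

$$\tau=\sum_{n\ge0}\frac1{(T^n)'(c_1)}$$

is nonzero whenever the series converges absolutely. We combine them by comparing derivatives in the parameter and in the state, in the manner of [26].

**Theorem 4.1** *Condition (CE\*), and hence inequality (3.5), holds for Lebesgue-almost every $a\in\,]0,2]$ such that $T_a$ has no attracting cycle.*

**Proof.** Set $\xi_n(b)=T_b^n(0)$ and $P_n(b)=\prod_{i=1}^{n-1}(-2\xi_i(b))$. Then $|P_n(a)|=D_n$ and $\xi_n'=P_n\sum_{i=1}^n1/P_i$.

Fix a rational $\epsilon>0$. For $m<n$, let $Z_{m,n}$ be the set of $a\in\,]0,2]$ such that $|\xi_n(a)-\xi_m(a)|\le e^{-4\epsilon n}$ and, for some $0<r\le1$,

$$|\xi_n'-\xi_m'|\ge e^{-3\epsilon n}/r\quad\text{on }[a-r,a+r].$$

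The set $Z_{m,n}$ occupies a proportion at most $e^{-\epsilon n}$ of each such interval. By Besicovitch's covering theorem, its outer measure is $O(e^{-\epsilon n})$. So almost every $a$ belongs to only finitely many $Z_{m,n}$, for every rational $\epsilon>0$.

Fix such an $a$ satisfying the conclusions of [1]. Discarding a countable set, we assume that the critical orbit is infinite. It suffices to prove, for every rational $\epsilon\le\gamma/4$, that only finitely many pairs $m<n$ satisfy $|c_n-c_m|\le e^{-4\epsilon n}$. Suppose that there is an infinite sequence of such pairs. Eventually $m\ge1$.

Set $M=\max_{i\le n}D_i$ and $r=e^{-\epsilon n}/M$. Uniformly for $1\le i\le n$, $|b-a|\le r$ and $|y-c_1|\le r$, we have

$$P_i(b)=(1+o(1))P_i(a),\qquad (T^{i-1})'(y)=(1+o(1))P_i(a). \tag{4.1}$$

Indeed, suppose that both ratios lie in $[1/2,2]$ up to index $i$. Then $\xi_s(b)$ and $T^{s-1}y$ are within $Ce^{-\epsilon n}$ of $c_s$ for $s\le i$. Since $|c_s|\ge C^{-1}n^{-2}$, both ratios at index $i+1$ are $1+O(n^3e^{-\epsilon n})$, and the induction continues.

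Let $\tau_i=\sum_{s=1}^i1/P_s(a)$. From (4.1), and from (2.3) applied to $[c_1-r,c_1]$, we obtain

$$\xi_i'(b)=P_i(a)(\tau_i+o(1)),\qquad rD_n\ge C^{-1}e^{-2\epsilon n}. \tag{4.2}$$

We claim that, along a subsequence, $|\xi_n'-\xi_m'|\ge D_n/C$ on $[a-r,a+r]$. If $D_m/D_n\to0$, this follows from $\tau\neq0$. Otherwise we may assume that $D_m\ge D_n/C$, so that $m\to\infty$. Set $k=n-m$.

The bands are disjoint, so $c_m$ and $c_n$ lie in the same band and $q$ divides $k$. Choose an interval $B$ of length $e^{-4\epsilon n}$ in this band containing both points. By (4.1) and (4.2), $B\subset T^{m-1}[c_1-r,c_1+r]$ and

$$|T^iB|=(1+o(1))\,|B|\,D_{m+i}/D_m\le Ce^{-3\epsilon n}\qquad(0\le i\le k).$$

Thus $B$ does not escape for $\delta=\epsilon$. Since $D_n/D_m$ is bounded, lemma 3.2 shows that $k$ is bounded. Along a subsequence, $k$ is constant and $c_m$ converges to a fixed point of $T^k$. Its multiplier $\Lambda$ satisfies $|\Lambda|>1$, and

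$$\xi_n'(b)-\xi_m'(b)=P_m(a)\big(\tau(\Lambda-1)+o(1)\big).$$

This proves the claim. By (4.2), $a$ then belongs to infinitely many $Z_{m,n}$, which is a contradiction. ■

In the following example, a non-periodic point has small neighbourhoods that are almost invariant under a high iterate.

**Theorem 4.2** *There is a parameter $a$ with non-recurrent critical point, satisfying (CE) and $q=1$, with the following property. There are a non-periodic point $x$ of the support, intervals $W_i$ centred at $x$ with $|W_i|\to0$, and integers $k_i\to\infty$, such that*

$$\frac{\mu(W_i\cap T^{-k_i}W_i)}{\mu(W_i)}\to1,\qquad k_i\,\mu(W_i)\to0 .$$

*In particular, (3.5) fails.*

**Proof.** *Construction.* Code negative points by $L$ and positive points by $R$. The words $u=RRL$ and $v=RRRRL$ both contain an even number of $R$'s. Set $\pi_1=vu$ and $\pi_{i+1}=\pi_i^{m_i}vv$, and consider the sequence

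$$RLLLRL\;\,v^{\ell_1}\,\pi_1^{m_1+1}\;v^{\ell_2}\,\pi_2^{m_2+2}\;v^{\ell_3}\,\pi_3^{m_3+3}\cdots$$

Here $\ell_1=10$, $m_i=j_i^3$ and $\ell_{i+1}=j_i^5$, where $j_i$ is the position at which the block $\pi_i^{m_i+i}$ begins. Let $k_i$ be the length of $\pi_i$. Then $5k_i\le5\ell_i<j_i$. Read cyclically, $\pi_i$ has a unique longest run of $v$'s, so it is not a power of a shorter word.

The displayed sequence is not eventually periodic, and $RLL$ occurs only at its beginning. It is therefore larger than all its shifts in the unimodal order. By kneading theory [8], it is the itinerary of $c_1$ for some $a$, and all periodic orbits of $T_a$ are repelling. For the same reason, there are periodic points $p_i$ with itineraries $\pi_i^\infty$, and a point $x=\lim p_i$ with the non-periodic itinerary $\lim\pi_i$.

The orbits of $c_1$, $p_i$ and $x$ avoid a fixed neighbourhood of $0$, since a passage close to $0$ is followed by $RLL$. So (CE) holds by (P1). If $q>1$, the symbols at positions $s$ and $s+q$ agree whenever $q$ does not divide $s$. The prefix $RLLL$ excludes $q=2,3$, and the absence of a later $LL$ excludes $q\ge4$. Thus $q=1$, and the support is $[c_2,c_1]$, which contains the $p_i$ and $x$.

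*A bound on the density.* A small neighbourhood of $0$ has no folds, so $f$ is bounded near $0$ by (2.6). Hence $f(z)\le C(a-z)^{-1/2}$ for $z<a$ close to $a$. Apply lemma 2.1 to a fixed small interval around $x$. All the $Q_s$ are small by (2.5). The density of $\mu_s$ is $f(\psi_sy)|\psi_s'(y)|$, and (2.7) gives

$$|a-\psi_sy|\ge|y-c_s|\,|\psi_s'(y)|/16,\qquad |\psi_s'(y)|\le16/D_s .$$

Thus, for almost every $y$ near $x$,

$$f(y)\le C+C\sum_{s}\frac{\mathbb I_{U_s}(y)}{(D_s|y-c_s|)^{1/2}}, \tag{4.3}$$

where the sum is over the folds.

*The windows.* Fix a large $i$ and drop it from $j_i,k_i,m_i,p_i,\pi_i$. Set

$$y_t=c_{j+tk}\quad(0\le t\le m+i),\qquad \Lambda=(T^k)'(p),\qquad \eta=y_0-p,\qquad \omega=(\eta/D_j)^{1/2}.$$

Comparing itineraries gives $p<y_0<y_1<\cdots$ and $y_{i-1}<x<y_{i+1}$. The map $T^{tk}$ sends $[p,y_0]$ onto $[p,y_t]$, and the intermediate images stay away from $0$. By (P1), its distortion is bounded uniformly in $i$ and $t$. Therefore

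$$y_t-p\asymp\Lambda^t\eta,\qquad D_{j+tk}\asymp\Lambda^tD_j .$$

We have $\Lambda\to\infty$ with $i$, $\Lambda\le4^j$, $i\le j$ and $y_{m+i}-p\asymp1$. It follows that

$$e^{-Cj^4}\le\eta\le e^{-j^3},\qquad y_{i+2}-p\le e^{Cj^2}\eta,\qquad \omega\ge2^{-j}\eta^{1/2}. \tag{4.4}$$

Let $W=W_i=[p,\,2x-p]$. Then $[p,y_{i-1}]\subset W\subset[p,y_{i+2}]$, and

$$W\setminus T^{-k}W\subset F:=[y_{i-2},y_{i+2}] .$$

By (2.1) and (4.4), $k\mu(W)\to0$. It remains to show that $\mu(W)\ge i\omega/C$ and $\mu(F)\le C\omega$.

Call the indices $j+tk$, $0\le t\le m+i$, *special*. Each is preceded by an even number of $R$'s, so its singularity lies to the left of $y_t$. Any other index $s\le j^5$ satisfies

$$|c_s-p|\ge C^{-1}4^{-3j}, \tag{4.5}$$

because its itinerary differs from $\pi^\infty$ within $3j$ symbols. To check this, suppose that these $3j$ symbols agree. The word $LRRL$ occurs in $\pi$ but not in $v^\infty$, so they cannot include $2k$ consecutive symbols of a block $v^{\ell}$. They therefore include one of the copies of $\pi$ in $\pi^{m+i}$, and so $s\equiv j \pmod k$. If $s<j$, the $k$ symbols before position $j$ would spell $\pi$, which is impossible. Hence $s$ is special.

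*Lower bound.* Let $y_{-1}\in\,]p,y_0[$ be the point with $T^ky_{-1}=y_0$. The interval $[y_{-1},y_0]$ has length at least $\eta/2$. By (4.4) and (4.5), lemma 2.2 applies to it with index $j$, so its measure is at least $\omega/C$. The same holds for each of its images $[y_{t-1},y_t]$. Hence $\mu(W)\ge i\omega/C$.

*Upper bound.* We integrate (4.3) over $F$, using (4.4) and (4.5).

- The constant and the non-special indices $s\le j^5$ contribute at most $e^{Cj^2}\eta=o(\omega)$.
- The indices $s>j^5$ contribute at most $C\sum_{s>j^5}D_s^{-1/2}=o(\omega)$.
- The special indices with $t\le i-2$ contribute nothing.
- Those with $i-1\le t\le i+2$ contribute at most $C\omega$ each.
- Those with $t\ge i+3$ contribute at most $C\omega\Lambda^{i+2-t}$ each.

Thus $\mu(F)\le C\omega$. ■

## 5 Invariant density estimation

Let $X_0$ have law $\mu$ and set $X_t=T^tX_0$. For $x\in\mathbb R$ and $h>0$, let $W=[x-h/2,x+h/2]$ and

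$$N_n(W)=\sum_{t=0}^{n-1}\mathbb I_W(X_t),\qquad f_n(x)=\frac{N_n(W)}{nh}.$$

The mean $\mu(W)/h$ of $f_n(x)$ is the same as for an i.i.d. sample. Comparing mean quadratic errors therefore amounts to comparing $V_n(x)=\mathrm{Var}\,f_n(x)$ with its i.i.d. value

$$V_n^\perp(x)=\frac{\mu(W)(1-\mu(W))}{nh^2}.$$

**Theorem 5.1** *(i) Under (CE), $V_n(x)\le C\mu(2W)/(nh^2)$ for all $x$, $h$ and $n$.*

*(ii) Under (CE\*), there is $h_0>0$ such that, for all $x$, all $n$ and all $h\le h_0$,*

$$\tfrac12\,V_n^\perp(x)\le V_n(x)\le C\,V_n^\perp(x).$$

**Proof.** For an interval $B$ inside a band, expanding the variance gives

$$\mathrm{Var}\,N_n(B)=\sum_{|k|<n,\ q\mid k}(n-|k|)\,\Gamma_{|k|}(B)+w_n\,\mu(B)^2,\qquad 0\le w_n\le q^2 . \tag{5.1}$$

For (i), apply (3.4) to the at most $q$ intersections of $W$ with the bands. Their doubles lie in $2W$.

For (ii), take $h_0$ so small that $\mu(W)\le1/2$ and $W$ meets at most one band, along an interval $B$. The upper bound follows from (3.5). The negative part of $\Gamma_k(B)$ is at most $\min(q\mu(B)^2,Ce^{-\gamma k})$. The sum of these quantities is $o(\mu(B))$ as $\mu(B)\to0$, which gives the lower bound. ■

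In particular, under (CE), suppose that $\mu(W)/h=f(x)+O(h^s)$ as $h\to0$, for some $s>0$. The bandwidth $h=n^{-1/(2s+1)}$ then gives a mean quadratic error $O(n^{-2s/(2s+1)})$. For $s=2$ this is the speed $n^{-4/5}$ of [17]. No boundedness of $f$ near $x$ is needed.

We turn to exact asymptotics. Set $\theta(x)=1/|(T^p)'(x)|$ if $x$ is periodic with least period $p$, and $\theta(x)=0$ otherwise.

**Theorem 5.2** *Assume (CE\*). Let $x$ be any point of the support, let $\theta=\theta(x)$ and $\sigma^2=(1+\theta)/(1-\theta)$, and let $h=h_n\to0$.*

*(i) $V_n(x)/V_n^\perp(x)\to\sigma^2$.*

*(ii) If $n\mu(W)\to\infty$, which holds whenever $nh_n\to\infty$, then*

$$\frac{f_n(x)-\mathbb Ef_n(x)}{V_n^\perp(x)^{1/2}}\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in law.}$$

*(iii) If $n\mu(W)\to\lambda\in\,]0,\infty[$, then for $0<z\le1$,*

$$\mathbb E\,z^{N_n(W)}\to\exp\Big(\lambda\,\frac{(1-\theta)(z-1)}{1-\theta z}\Big).$$

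*In particular, $N_n(W)$ is then asymptotically Poisson at every non-periodic point of the support.*

**Proof.** Let $B$ be the intersection of $W$ with the band containing $x$. For fixed $k\ge1$ with $T^kx\ne x$, the set $B\cap T^{-k}B$ is eventually empty.

Suppose that $x$ has least period $p$. Then $q$ divides $p$, and $B=W$ eventually. Since $|c_{j+p}-c_j|\le(4^p+1)|c_j-x|$ and $D_{j+p}\le4^pD_j$, condition (CE\*) gives $|c_j-x|D_j\ge C_x^{-1}e^{\gamma j}$. In particular $c_j\neq x$ for all $j$. For fixed $K$, (2.7) yields

$$\sum_{j\ge1}\mu_j(B)\le C_xK^{1/2}\,h\sum_{j:\ c_j\in KB}e^{-\gamma j/2}=o(\mu(B)).$$

Letting $K\to\infty$ in (2.6), we get $\mu(E)/\mu(B)=|E|/|B|+o(1)$, uniformly over $E\subset B$. Consequently, for each fixed $i$,

$$\mu(B\cap T^{-ip}B)/\mu(B)\to\theta^i . \tag{5.2}$$

Any fixed finite number of these sets are nested for small $h$. Assertion (i) now follows from (5.1), (3.5) and dominated convergence.

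For (ii) and (iii), we condition on the band containing $X_0$. The visits to the band of $x$ then form a stationary trajectory of $S=T^q$, with marginal law $\nu$ and length $m=n/q+O(1)$. We work with this trajectory. Set $b=\nu(B)$ and $L=\lceil\log^2m\rceil$. Note that $mb=n\mu(W)+o(1)$.

For (ii) we use a telescoping argument of Lindeberg type, as in [22, 23]. Fix $\zeta\in\mathbb R$ and set

$$\alpha=\zeta/\sqrt{mb},\qquad Y_t=\mathbb I_B\circ S^t-b,\qquad g_t=e^{\mathrm i\alpha Y_t}-1,\qquad \varphi_s=\mathbb E\,e^{\mathrm i\alpha(Y_0+\dots+Y_{s-1})}.$$

By (3.5), $\mathbb E|Y_0Y_kY_t|\le C(b\rho^t+b^2)$ for $0\le k\le t$. Hence

$$|\alpha|^3\sum_{0\le k\le t\le L^2}\mathbb E|Y_0Y_kY_t|\le C|\alpha|^3(b+L^4b^2)=o(1/m). \tag{5.3}$$

For $L^2\le s<m$, write $Z_k=e^{\mathrm i\alpha(Y_k+\dots+Y_s)}$. By stationarity,

$$\varphi_{s+1}-\varphi_s=\mathbb E[g_0Z_1]=\mathbb E[g_0Z_{L+1}]+\sum_{k=1}^L\mathbb E[g_0g_kZ_{k+1}].$$

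By (5.3), we may replace $g_0g_kZ_{k+1}$ by $-\alpha^2Y_0Y_kZ_{L^2}$ at a total cost $o(1/m)$. The function $Y_0Y_k$ has at most $C2^{qL}$ jumps, and $g_0$ has at most two. So (2.2) factorizes all the expectations, again at a cost $o(1/m)$.

We also have $\mathbb Eg_0=-\alpha^2\mathbb EY_0^2/2+o(1/m)$. Moreover, $|\varphi_s-\varphi_{s'}|\le2|\alpha|bL^2=o(1)$ when $|s-s'|\le L^2$. Therefore, uniformly in $s$,

$$\varphi_{s+1}-\varphi_s=-\frac{\alpha^2}{2}\Big(\mathbb EY_0^2+2\sum_{k=1}^L\mathbb EY_0Y_k\Big)\varphi_s+o(1/m)=-\frac{\zeta^2\sigma^2}{2m}\,\varphi_s+o(1/m).$$

Since $\varphi_{L^2}\to1$, we obtain $\varphi_m\to e^{-\zeta^2\sigma^2/2}$, which is (ii).

For (iii), let $N[s,t]$ count the visits to $B$ at times $s,\dots,t$, and now set $\varphi_s=\mathbb Ez^{N[0,s-1]}$. Then

$$\varphi_{s+1}-\varphi_s=(z-1)\,\mathbb E\big[\mathbb I_B\,z^{N[1,s]}\big].$$

Fix $k$ and let $L\le s<m$. By (3.5), ignoring the times in $]k,L]$ changes this expectation by at most $Cb\rho^k+Lb^2$. By (2.2), what remains equals

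$$\mathbb E\big[\mathbb I_B\,z^{N[1,k]}\big]\,\varphi_{s-L}+o(1/m).$$

We have $|\varphi_{s-L}-\varphi_s|\le Lb\to0$. Letting $n\to\infty$ and then $k\to\infty$, the quantity $b^{-1}\mathbb E[\mathbb I_Bz^{N[1,k]}]$ tends to $(1-\theta)/(1-\theta z)$. This follows from (5.2) if $x$ is periodic, and is immediate otherwise. Hence, uniformly in $s$,

$$\varphi_{s+1}-\varphi_s=\frac{\lambda}{m}\,\frac{(1-\theta)(z-1)}{1-\theta z}\,\varphi_s+o(1/m).$$

As $\varphi_L\to1$, assertion (iii) follows. ■

By theorem 4.1, both theorems apply to almost every logistic map without an attracting cycle. They do not extend in full to all Collet-Eckmann maps.

**Corollary 5.1** *Take the parameter and the non-periodic point $x$ of theorem 4.2. There are bandwidths with $h_n\to0$ and $nh_n\to\infty$ such that $V_n(x)/V_n^\perp(x)\to\infty$. Moreover, for $n_i=\lceil1/\mu(W_i)\rceil$, the count $N_{n_i}(W_i)$ tends to $0$ in probability, although its mean tends to $1$.*

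**Proof.** For each fixed $t\ge1$,

$$\mu(W_i\setminus T^{-tk_i}W_i)\le t\,\mu(W_i\setminus T^{-k_i}W_i)=o(\mu(W_i)).$$

So $\Gamma_{tk_i}(W_i)/\mu(W_i)\to1$. The negative parts of the $\Gamma_k(W_i)$ sum to $o(\mu(W_i))$, as in theorem 5.1. By (5.1), the variance ratio for the window $W_i$ converges as $n\to\infty$, and its limit tends to infinity with $i$. It suffices to take $h_n=|W_{i(n)}|$ with $i(n)\to\infty$ slowly enough.

For the second assertion, the last visit to $W_i$ before time $n_i$ either occurs in the final $k_i$ steps or falls in $W_i\setminus T^{-k_i}W_i$. Hence

$$\mathbb P\big(N_{n_i}(W_i)\ge1\big)\le k_i\,\mu(W_i)+n_i\,\mu(W_i\setminus T^{-k_i}W_i)\to0 .\ ■$$

These results have a simple deterministic reading. The estimate $f_n(x)$ is a function of the initial state, and $V_n(x)$ measures its spread over the segments of length $n$ of a typical trajectory. For almost every chaotic logistic map and small bandwidths, this spread is within a constant factor of that of independent samples, wherever the window is placed. The factor tends to $1$ at every non-periodic point of the support, including the singularities of the density. At a periodic point with multiplier $\Lambda$, it tends to $(|\Lambda|+1)/(|\Lambda|-1)$.
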